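# When Do Main Effects Matter for $l_1$-Penalized Treatment Rules?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individualized treatment rule is often estimated from a randomized trial by fitting main effects and treatment interactions together by $l_1$-penalized least squares. Existing guarantees place sparsity and eigenvalue conditions on the main effect model, although the rule never uses that model. We ask when these conditions can be dropped. If the errors have the same nonsingular distribution in all arms, we prove that the treatment effect is estimated at its own oracle rate for every main effect basis, without sample splitting. For a two-arm trial, this condition on the errors is also necessary. When the two error distributions differ, even if they are normal and the model is correct, the usual tuning can lead to a rule that gives every patient the inferior treatment. We find the exact worst-case rate in that situation. Under the best tuning it is $n^{-1/4}$, up to a logarithm.

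## 1. Introduction

The mean response in a clinical trial has two parts. The main effect describes prognosis, and the treatment effect describes how the treatments differ for a given patient. Only the second is needed to choose a treatment, and it may be simple even when prognosis is complicated. Both parts are nevertheless usually fitted in one regression, because adjusting for prognosis reduces noise.

Qian and Murphy [13] studied this approach with $l_1$-penalized least squares ($l_1$-PLS). Their Theorem 4.2, which rests on Lemma A.2 proved in their supplement, gives a bound involving only the approximation error and sparsity of the treatment part. Its hypotheses, however, concern the whole model. With $J$ basis functions and $n$ subjects, the full coefficient vector must have sparsity of order at most $\sqrt{n/\log(Jn)}$, and the full basis must be bounded and satisfy an eigenvalue condition. Randomization makes the two parts orthogonal in the population, so it is natural to ask whether any condition on the main effect model is needed.

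Later work weakens such conditions or changes the estimator. In partially linear and additive models, one component can be estimated at its own rate when the other is smooth enough [11, 16, 18]. Lasso adjustment of an average treatment effect is valid under strong sparsity [2]. Much more is known for Gaussian covariates [1, 17], and sample splitting can be avoided for sufficiently stable learners [3]. Sparsity of the main effect can also be dispensed with by leaving that effect out of the regression [15], or by cross-fitting it [6, 17]. We know of no oracle bound for the ordinary joint fit with an arbitrary main effect basis. Arguments that need no design conditions, in the style of [5], leave a remainder that does not tend to zero at the usual order of the tuning parameter.

We show that the answer is decided by the error distribution. If that distribution is the same in all arms and has an absolutely continuous component, then the main effect basis matters only through the logarithm of its size. In a two-arm trial, if either requirement fails, some basis destroys the oracle rate.

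Section 2 sets up the problem. Section 3 gives the finite sample guarantee and a central limit theorem. Section 4 gives the converse and the worst-case rate under unequal error distributions. Section 5 discusses limitations, and all proofs are in the Appendix.

## 2. Treatment rules from $l_1$-PLS

We observe $n\ge2$ independent copies of $(X,A,R)$. Here $X$ contains the pretreatment variables, $A$ is a treatment drawn from a finite set with probabilities $p(\cdot|X)$, and $R$ is a response for which large values are preferred. Write
$$R=m(X)+T_0(X,A)+\varepsilon,\qquad m(X)=E(R|X),\qquad E(\varepsilon|X,A)=0,$$
and put $W=m(X)+\varepsilon$. The Value of a rule $d$ is $V(d)=E[m(X)+T_0(X,d(X))]$, and $d_0$ denotes a rule of maximal Value.

Let $\Phi=(\phi_1,\phi_2,\ldots)$ be a row vector of main effect basis functions. These may depend on $X_1,\ldots,X_n$, as they do when knots are placed at observed values, but not on treatments or responses. Let $Z=Z(X,A)$ be a row vector of fixed treatment terms. Let $J\ge2$ be a nonrandom upper bound on the total number of terms, and put
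$$\ell_n=\sqrt{\log(Jn)/n}.$$
With $E_n$ denoting the sample mean, the $l_1$-PLS estimator $(\hat\vartheta,\hat\theta)$ is any minimizer of
$$E_n(R-\Phi\vartheta-Z\theta)^2+\lambda_n\sum_j(E_n\phi_j^2)^{1/2}|\vartheta_j|+\lambda_n\sum_j(E_nZ_j^2)^{1/2}|\theta_j|.\tag{2.1}$$
Main effect functions that vanish on the sample are discarded. The estimated rule is $\hat d_n(x)\in\arg\max_aZ(x,a)\hat\theta$.

We write $\|\cdot\|_2$ for the population $L_2$ norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. For a vector $v$, we write $|v|$, $|v|_1$ and $|v|_0$ for its Euclidean norm, $l_1$ norm and number of nonzero entries.

## 3. Performance guarantees for an arbitrary main effect model

### 3.1. A finite sample bound

**Theorem 3.1.** *Assume the following, for positive constants $U,\beta,L,D$ and $\gamma\le1$.*

1. *$E(Z|X)=0$, $EZ_j^2=1$ and $|Z_j|\le U$. For all $\delta$, $\|Z\delta\|_2^2\ge\beta|\delta|^2$ and $\|Z\delta\|_{\psi_2}\le L\|Z\delta\|_2$.*
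2. *$\varepsilon$ and $A$ are conditionally independent given $X$.*
3. *The law of $\varepsilon$ given $X=x$ is a mixture $\gamma\mu_x+(1-\gamma)\nu_x$, where $\mu_x$ has a Lebesgue density bounded by $D$.*

*Let $B>0$ and define*
$$\Delta^2(\theta)=\|Z\theta-T_0\|_2^2+(|\theta|_0+1)\lambda_n^2/\beta .$$
*There are constants $C=C(\gamma,L)$ and $k=k(\gamma,L,U,BD)$ with the following property. Suppose $\lambda_n\ge kB\ell_n$, and fix any $\theta$ with $\|Z\theta-T_0\|_\infty\le B$ and $\Delta(\theta)\le B$. Then, for every main effect basis,*
$$\|Z\hat\theta-T_0\|_2^2\le C\Delta^2(\theta)\tag{3.1}$$
*with probability at least $1-8/n-P(E_nW^2>B^2)$.*

**Remarks.**

(1) The main effect basis may be collinear, unbounded and misspecified, and $m$ need not be estimated consistently. The treatment part may have sparsity of order $n/\log(Jn)$, compared with $\sqrt{n/\log(Jn)}$ in [13].

(2) In [13] the errors are independent of $(X,A)$. Assumption 2 then holds, and assumption 3 says exactly that the error law is not singular with respect to Lebesgue measure. No exponential moments are needed here.

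(3) The sub-Gaussian condition is not made in [13], but it concerns only the treatment terms. It holds with $L$ free of the dimension for standardized $(A,XA)$ with independent uniform covariates, as in Section S.1 of their supplement.

(4) The proof compares the joint fit with the main effect fit to $W$. By assumption 2, the residuals of the latter are independent of treatment given the covariates. This observation underlies Rosenbaum's covariance-adjusted randomization tests [14]. It does not give a rate, because the main effect fit could change so as to absorb a small treatment effect. The main step, Lemma A.1, shows that the response vectors at which this can happen have very small volume, whatever the basis.

Suppose that $p(a|x)\ge p_0>0$. Suppose also that, for all $t>0$, the gap between the optimal and the best suboptimal value of $T_0(X,\cdot)$ is at most $t$ with probability at most $C_0t^\alpha$. Theorem 3.1 of [13] then states that $V(d_0)-V(\hat d_n)\le C'\|Z\hat\theta-T_0\|_2^{2(1+\alpha)/(2+\alpha)}$, where $C'=C'(p_0,C_0,\alpha)$. This gives the following.

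**Corollary 3.1.** *Under these two further conditions, on the event (3.1),*
$$V(d_0)-V(\hat d_n)\le C'\,[C\Delta^2(\theta)]^{(1+\alpha)/(2+\alpha)}.$$

### 3.2. An unpenalized treatment effect

From now on we consider the simplest trial. Treatment equals $\pm1$ with probability $1/2$ each, independently of $X$, and
$$R=m(X)+\tau A+\varepsilon,\qquad \varepsilon\mid(X,A=a)\sim G_a .\tag{3.2}$$
The laws $G_1$ and $G_{-1}$ are fixed and have mean zero. The law of $X$, the basis, $\tau$ and $m$ may change with $n$, subject to $\sup_n\|m\|_\infty<\infty$. We take $Z=A$ and write $\hat\tau$ for its estimated coefficient.

Section S.2 of the supplement to [13] suggests leaving this coefficient unpenalized. Its naive standard error is then correct under very weak conditions on the basis.

**Theorem 3.2.** *Suppose $G_1=G_{-1}$ has a density and finite variance, and the coefficient of $A$ is not penalized. Assume that $\lambda_n/\ell_n\to\infty$ and*
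$$\max_{i,j}|\phi_j(X_i)|/(E_n\phi_j^2)^{1/2}=o_P(\sqrt n\,\lambda_n).\tag{3.3}$$
*Let $\hat s^2$ be the mean squared residual of the joint fit. Then $\sqrt n(\hat\tau-\tau)/\hat s$ converges in distribution to $N(0,1)$.*

Condition (3.3) holds for every uniformly bounded standardized basis. No sparsity, eigenvalue or Gaussian design condition is needed, and no sample splitting. In return, and unlike [2], we require a common error law. The next section shows why.

## 4. The role of the error distribution

In this section $\tau$ is penalized as in (2.1), and $G_1,G_{-1}$ are sub-exponential. We first show that unequal error laws can make the rule inconsistent.

**Theorem 4.1.** *Suppose $G_1\ne G_{-1}$ and $\lambda_n\sim k\sqrt{\log n/n}$, where $k>0$ is any constant. There are a fixed $\tau\ne0$, a sequence of models (3.2), and nonrandom bases of at most $n^2$ functions whose span contains $m$, such that*
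$$P\big(V(d_0)-V(\hat d_n)=2|\tau|\big)\to1 .$$
*Here $\|m\|_\infty$ is bounded by a constant depending only on $G_1$ and $G_{-1}$.*

Thus every patient receives the inferior treatment, although the trial is randomized and the model is correct. The errors may, for example, be normal with different variances.

We next determine how much a larger penalty helps. A *configuration* consists of a law for $X$, a function $m$ with $|m|\le1$, a number $\tau$ with $|\tau|\le1$, and a main effect basis of fewer than $J$ functions. As in Section 2, the basis may depend on the observed covariates.

**Theorem 4.2.** *There is a constant $k_0$, depending only on $G_1$ and $G_{-1}$, such that the following hold whenever $J=J_n\ge n^3$ and $k_0\ell_n\le\lambda_n\to0$.*

*(a) Along every sequence of configurations, $\hat\tau-\tau=O_P(\lambda_n+\ell_n/\lambda_n)$.*

*(b) If $G_1\ne G_{-1}$, there are $c>0$ and configurations with $|\tau|\ge c(\lambda_n+\ell_n/\lambda_n)$ and $P(\tau\hat\tau\le0)\to1$.*

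*(c) If $G_1=G_{-1}$ is singular and $\lambda_n/\ell_n$ is constant, there are configurations with $\tau/\lambda_n\to\infty$ and $P(\hat\tau=0)\to1$.*

Theorem 3.1 and parts (b) and (c) together give a characterization.

**Corollary 4.1.** *Let $J\ge n^3$ and $\ell_n\to0$. The following are equivalent.*

*(i) For every sufficiently large constant $k$, the choice $\lambda_n=k\ell_n$ gives $\hat\tau-\tau=O_P(\ell_n)$ along every sequence of configurations.*

*(ii) $G_1=G_{-1}$, and this law is not singular.*

**Remarks.**

(1) For unequal error laws, the worst-case error is exactly of order $\lambda_n+\ell_n/\lambda_n$. It is smallest at $\lambda_n\asymp\ell_n^{1/2}$, where it is of order $\{\log(Jn)/n\}^{1/4}$.

(2) Discrete errors are permitted in [13]. By part (c), the conditions on the main effect model cannot simply be deleted at that level of generality.

(3) Our examples use basis functions that share a common component. Dalalyan, Hebiri and Lederer [4] used a design of this kind to show that the Lasso can predict at a slow rate. Here the shared component pays the penalty, and the remaining components make the fit apply a chosen nonlinear function to each subject's own response.

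## 5. Discussion

Randomization alone does not protect the treatment part of a joint $l_1$-PLS fit from the main effect model. It does so when combined with a common, nonsingular error law. When treatment may change the spread or shape of the response, Section 4 gives a reason to prefer the methods of [6, 15, 17].

The results have limitations. The constant $k$ from our proof is very large, and the required penalty scales with the size of $W$, not just that of $\varepsilon$. Theorem 3.1 is therefore a statement about rates and not a tuning prescription. We treat only nonrandom tuning parameters, and all main effect terms are penalized. The unfavorable bases in Section 4 are built for the given $\lambda_n$, and we do not claim that commonly used bases behave as badly.

## Appendix

We identify functions with their vectors of sample values, and drop the subscript from $\lambda_n$ and $\ell_n$. Put $\langle u,v\rangle=u\cdot v/n$ and $\|u\|^2=\langle u,u\rangle$. Define
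$$\mathrm{pen}(f)=\inf\Big\{\sum_j\|\phi_j\|\,|\vartheta_j|:\Phi\vartheta=f\Big\},$$
$$F(u)=\arg\min_f\{\|u-f\|^2+\lambda\,\mathrm{pen}(f)\},\qquad r(u)=u-F(u).$$
By the standard properties of proximal maps [10], $F$ and $r$ are 1-Lipschitz gradients of convex functions. The minimum value, denoted $\Gamma(u)$, has gradient $2r(u)$ with respect to $\langle\cdot,\cdot\rangle$. Both maps vanish at $0$, and comparison with $f=0$ gives
$$\mathrm{pen}(F(u))\le\|u\|^2/\lambda.\tag{A.1}$$

The function
$$H_u(z)=\lambda\,\mathrm{pen}(F(u)+z)-\lambda\,\mathrm{pen}(F(u))-2\langle r(u),z\rangle$$
is convex and nonnegative, and $H_u(0)=0$. Expanding the square shows that, for all $w$ and $z$,
$$\|u+w-F(u)-z\|^2+\lambda\,\mathrm{pen}(F(u)+z)=\Gamma(u)+2\langle r(u),w\rangle+\|z-w\|^2+H_u(z).\tag{A.2}$$
Consequently,
$$F(u+w)-F(u)\ \text{ maximizes }\ z\mapsto2\langle w,z\rangle-\|z\|^2-H_u(z).\tag{A.3}$$

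### A.1. Proofs of Theorems 3.1 and 3.2

For $I\subset\{1,\ldots,n\}$, let $g_I$ have independent standard normal coordinates in $I$ and zeros elsewhere. Define
$$\mathcal K_u(\rho)=\{z:\|z\|^2+H_u(z)\le\rho^2\},\qquad \omega_I(u,\rho)=E_g\sup_{z\in\mathcal K_u(\rho)}\langle g_I,z\rangle .$$
The set $\mathcal K_u(\rho)$ consists of the changes to the fit that raise the criterion by at most $\rho^2$. The next lemma, proved in Section A.3, says that this set is usually thin.

**Lemma A.1.** *Fix the basis and $I$. Suppose the coordinates of $u$ in $I$ are independent with densities bounded by $D\ge1$, and the other coordinates are fixed. For all $\eta,\rho>0$,*
$$P\big(\|u\|\le1,\ \omega_I(u,\rho)>\eta\rho\big)\le\big[14D(1+t)^{-\eta^2/2}\big]^n,\qquad t=\frac{\lambda}{2\ell(1+\rho^2/\eta^2)}.$$

**Proof of Theorem 3.1.** By rescaling, assume $B=1$, and enlarge $D$ so that $D\ge1$. Write $\Delta=\Delta(\theta)$ and $b=T_0-Z\theta$. Since $\beta\le1$, we have $k\ell\le\lambda\le\Delta\le1$. Below, $k$ is taken large in terms of $\gamma,L,U,D$, and $C_1,C_2,\ldots$ are absolute constants.

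Generate the errors using independent Bernoulli$(\gamma)$ labels, and let $I$ be the set of subjects whose error is drawn from $\mu_{X_i}$. Let $\mathcal G$ be generated by $I$ and all $(X_i,W_i)$. Given $\mathcal G$, the $A_i$ are independent with laws $p(\cdot|X_i)$.

By Hölder's inequality and assumption 1, $E|Z\delta|\ge c_L\|Z\delta\|_2$ for some $c_L\in(0,1]$ depending only on $L$. Set
$$c_0=\gamma c_L,\qquad K=(40/c_0)^2,\qquad\rho=K\Delta,$$
$$\mathcal D=\{\delta:\|Z\delta\|_2=\rho,\ |\delta|_1\le24\rho/\lambda\}.$$
Define the events
$$\begin{aligned}
\Omega_1&=\{\|b\|^2\le3\Delta^2\}\cap\bigcap_j\big\{\tfrac12\le\|Z_j\|\le2,\ |\langle r(W),Z_j\rangle|\le\lambda/8\big\},\\
\Omega_2&=\{\|Z\delta\|\le2\rho\text{ for all }\delta\in\mathcal D\},\\
\Omega_3&=\{\|z+Z\delta\|\ge c_0\rho/4\text{ for all }z\in\mathcal K_W(4\rho),\ \delta\in\mathcal D\}.
\end{aligned}$$

*Step 1: (3.1) holds on $\Omega_1\cap\Omega_2\cap\Omega_3$.* Suppose $\|Z(\hat\theta-\theta)\|_2>\rho$. On the segment from $(F(W),\theta)$ to $(\Phi\hat\vartheta,\hat\theta)$, take the point $(F(W)+z,\theta+\delta)$ with $\|Z\delta\|_2=\rho$. By convexity, the criterion there is no larger than at $(F(W),\theta)$.

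Apply (A.2) with $u=W$ and $w=b-Z\delta$, and let $\mathcal S$ be the support of $\theta$. On $\Omega_1$ we obtain
$$H_W(z)+\|z+Z\delta-b\|^2+\frac\lambda4|\delta|_1\le\|b\|^2+\frac{5\lambda}2|\delta_{\mathcal S}|_1\le3\Delta^2+\frac52\Delta\rho\le6K\Delta^2 .$$
Since $\Delta\le1$, it follows that $\delta\in\mathcal D$. It also follows that $H_W(z)\le\rho^2$ and
$$\|z+Z\delta\|\le5\sqrt K\Delta=c_0\rho/8 .$$
On $\Omega_2$ this gives $\|z\|\le3\rho$, so $z\in\mathcal K_W(4\rho)$. This contradicts $\Omega_3$. Hence (3.1) holds with $C=(K+1)^2$.

*Step 2: the probability of $\Omega_1$.* Since $|b|\le1$, we have $Ee^{b^2}\le e^{2Eb^2}$. Thus $\|b\|^2\le2Eb^2+n^{-1}\log n\le3\Delta^2$, except with probability $1/n$. Hoeffding's inequality gives $\max_j|\|Z_j\|^2-1|\le U^2\ell\le3/4$, except with probability $1/n$.

Given $\mathcal G$, the vector $r(W)$ is fixed and $\|r(W)\|\le\|W\|$. On $\{\|W\|\le1\}$, Hoeffding's inequality therefore gives $\max_j|\langle r(W),Z_j\rangle|\le2U\ell\le\lambda/8$, except with probability $1/n$.

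*Step 3: the probability of $\Omega_2$.* We use the matrix deviation inequality [7]. If $\mathbf M$ has $n$ independent isotropic rows of sub-Gaussian norm at most $L$ and $T$ is bounded, then with probability at least $1-2e^{-x^2}$,
$$\sup_{v\in T}\big||\mathbf Mv|-\sqrt n|v|\big|\le C_1L^2\Big(E\sup_{v\in T}g\cdot v+x\sup_{v\in T}|v|\Big),$$
where $g$ is standard normal. Take $T=(EZ^TZ)^{1/2}\mathcal D$ and $x^2=\log n$. The expectation on the right is at most $24(\rho/\lambda)\sqrt{2\log(2J)}$. Hence $\sup_{\mathcal D}\|Z\delta\|\le\rho+C_2L^2\rho/k\le2\rho$, except with probability $2/n$.

*Step 4: the probability of $\Omega_3$.* Put $Y_i(\delta)=Z(X_i,A_i)\delta$. On $\mathcal D$ we have $|Y_i(\delta)|\le24U\rho/\lambda$. For independent random signs $\zeta_i$,
$$E_\zeta\sup_{\delta\in\mathcal D}\frac1n\sum_{i\in I}\zeta_iY_i(\delta)\le\frac{24U\rho}{\lambda}\sqrt{\frac{2\log(2J)}n}\le\frac{34U\rho}k .\tag{A.4}$$
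Jensen's inequality, symmetrization, contraction and the bounded differences inequality now give, except with probability $1/n$,
$$\inf_{\delta\in\mathcal D}\frac1n\sum_{i\in I}E\big(|Y_i(\delta)|\,\big|\,X_i\big)\ge c_0\rho-C_3U\rho/k .\tag{A.5}$$

If $EY=0$ and $z$ is a number, then $E|z+Y|\ge\max(|z|,E|Y|-|z|)\ge E|Y|/2$. So, given $\mathcal G$, the mean of $n^{-1}\sum_{i\in I}|z_i+Y_i(\delta)|$ is at least half the right side of (A.5), for every $z$.

Still conditionally on $\mathcal G$, consider the largest shortfall of this average from its mean over $\mathcal K_W(4\rho)\times\mathcal D$. By symmetrization, contraction, (A.4) and the comparison of Rademacher with Gaussian averages, its expectation is at most
$$\sqrt{2\pi}\,\omega_I(W,4\rho)+68U\rho/k .$$
Changing one $A_i$ changes the shortfall by at most $48U\rho/(n\lambda)$. It therefore exceeds its expectation by at most $C_4U\rho/k$, except with probability $1/n$.

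Finally, apply Lemma A.1 with $\eta=c_0/100$, conditionally on the covariates, $I$ and the errors outside $I$. Since $4\rho\le4K$, for large $k$ the event $\{\|W\|\le1,\ \omega_I(W,4\rho)>4\eta\rho\}$ has probability at most $e^{-n}$. On $\{\|W\|\le1\}$ and outside these exceptional events,
$$\|z+Z\delta\|\ge\frac1n\sum_{i\in I}|z_i+Y_i(\delta)|\ge\Big(\frac{c_0}2-11\eta-\frac{C_5U}k\Big)\rho\ge\frac{c_0\rho}4 .$$
The exceptional probabilities in Steps 2–4 total at most $8/n$. ∎

For model (3.2), define the score $S(t)=\langle A,r(R-tA)\rangle$. It is nonincreasing and 1-Lipschitz, and $\Gamma(R-tA)$ has derivative $-2S(t)$. Note that $S(\tau)=\langle A,r(W)\rangle$ does not depend on the value of $\tau$.

**Proof of Theorem 3.2.** Rescale so that $P(\|W\|\le1)\to1$. We have $S(\hat\tau)=0$ and
$$S(\tau-h)=S(\tau)+h-\langle A,z_h\rangle,\qquad z_h=F(W+hA)-F(W).$$
By (A.3), $\|z_h\|^2+H_W(z_h)\le2h\langle A,z_h\rangle\le2h^2$. Fix $K>0$ and put $\rho=2K/\sqrt n$. Then $z_h\in\mathcal K_W(\rho)$ whenever $|h|\le K/\sqrt n$.

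Since the errors have a density, assumption 3 holds for every $\gamma<1$ with a suitable $D$. With $I$ and $\mathcal G$ as before,
$$E\Big(\sup_{z\in\mathcal K_W(\rho)}|\langle A,z\rangle|\ \Big|\ \mathcal G\Big)\le\sqrt{2\pi}\,\omega_I(W,\rho)+\rho\,(1-|I|/n)^{1/2}.$$
The first term is $o_P(\rho)$ by Lemma A.1, because $\lambda/\ell\to\infty$. As $\gamma$ can be taken arbitrarily close to 1, the supremum is $o_P(n^{-1/2})$. Also $S(\tau)=O_P(n^{-1/2})$, since $A$ is independent of $r(W)$. Monotonicity of $S$ now gives
$$\hat\tau-\tau=\langle A,r(W)\rangle+o_P(n^{-1/2}).$$
Because $r$ is 1-Lipschitz, $\hat s=\|r(W)\|+o_P(1)$.

It remains to check Lindeberg's condition given $\mathcal G$. By (A.1), (3.3) and the finite variance of the errors, $\max_i|r(W)_i|=o_P(\sqrt n)$. To bound $\|r(W)\|$ from below, let $e_i=\operatorname{sgn}\varepsilon_i-E\operatorname{sgn}\varepsilon_i$. Then $\langle e,W\rangle\to E|\varepsilon|>0$ in probability, whereas
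$$|\langle e,F(W)\rangle|\le\mathrm{pen}(F(W))\max_j|\langle e,\phi_j\rangle|/\|\phi_j\|=O_P(\ell/\lambda).$$
Since $\|e\|\le2$, we obtain $\|r(W)\|\ge E|\varepsilon|/2-o_P(1)$. The result follows. ∎

### A.2. Proofs of Theorems 4.1 and 4.2

When $\tau$ is penalized, $|S(\hat\tau)|\le\lambda/2$. Moreover, $\hat\tau=0$ if $|S(0)|<\lambda/2$, and $\hat\tau\neq0$ if $|S(0)|>\lambda/2$. A nonzero $\hat\tau$ has the sign of $S(0)$.

Put $\Lambda=\lambda\sqrt n/2$. By the first order conditions, $f=\sum_j\vartheta_j\phi_j$ with all $\vartheta_j\ge0$ equals $F(u)$ provided that
$$|(u-f)\cdot\phi_j|\le\Lambda|\phi_j|\ \text{ for all }j,\qquad(u-f)\cdot\phi_j=\Lambda|\phi_j|\ \text{ if }\vartheta_j>0.\tag{A.6}$$
We use $G_a$ also for the distribution function. If $G_1\ne G_{-1}$, right continuity provides a compact interval of positive length on which $G_{-1}-G_1$ has a constant nonzero sign. We call it a *separating interval*, and let $s_0\ne0$ be half the integral of $G_{-1}-G_1$ over it.

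**Proof of Theorem 4.1.** Let $[x-c,x+c]$ be a separating interval. Take $X=(X',\zeta_1,\ldots,\zeta_n)$ with independent components, where $X'$ is uniform on $[0,1]$ and the $\zeta_j$ are random signs. Put $\zeta_0=1$.

For a small constant $\eta$, divide $[0,1]$ into $\lfloor\eta n/\log n\rfloor$ equal cells. Split each cell into parts $\mathcal C$ and $\mathcal P$ in proportions $1-\eta$ and $\eta$. Set $m=\mu$ on $\mathcal C$ and $m=-x$ on $\mathcal P$, where $\mu$ is chosen below. For each cell, use the basis functions
$$1_{\mathcal C}(X')\pm c\,\zeta_j1_{\mathcal P}(X'),\qquad j=0,\ldots,n.$$
For large $n$ there are at most $n^2$ functions in all, and their span contains $m$. The problem defining $F(W)$ separates over cells.

Consider one cell, with sample counts $n_{\mathcal C}$ and $n_{\mathcal P}$. With probability tending to one, $2^{n_{\mathcal P}}\le n^{0.8}$. Given this, the $\zeta_j$ realize every sign pattern on $\mathcal P$, except with probability $n^{0.8}\exp(-n^{0.2})$. Let $v$ solve
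$$\sum_{\mathcal C}(W_i-v)+c\sum_{\mathcal P}(|W_i|-cv)_+=\Lambda(n_{\mathcal C}+c^2n_{\mathcal P})^{1/2}.\tag{A.7}$$
After division by the expected cell count, the two sides converge in probability to those of
$$(1-\eta)(\mu-v)+c\eta E(|\varepsilon-x|-cv)_+=\tfrac k2\{\eta(1-\eta+c^2\eta)\}^{1/2}.$$
Choose $\mu$ so that $v=1$ solves this equation. For small $\eta$, we have $|\mu|\le2$, and at $v=1$ the second term on the left is smaller than the right side. By strict monotonicity, the solution of (A.7) tends to 1 in probability.

Let $f$ equal $v$ on $\mathcal C$, and equal $W_i$ truncated to $[-cv,cv]$ on $\mathcal P$. Then $f/v$ is a convex combination of basis vectors whose signs agree with those of $W_i$ wherever $|W_i|>cv$. By (A.7), these vectors satisfy the equality in (A.6). For any basis vector $\phi$ of the cell,
$$\Lambda|\phi|-2c\sum_{\mathcal P}(|W_i|-cv)_+\le(W-f)\cdot\phi\le\Lambda|\phi|.$$
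By the choice of $\eta$, the left side exceeds $-\Lambda|\phi|$ with probability tending to one. Thus $F(W)=f$ on the cell with probability tending to one.

Let $f^*$ be defined in every cell like $f$, but with $v=1$. On each cell, the norm of $F(W)$ is at most that of $W$. The squared distance between $F(W)$ and $f^*$ on a cell, divided by the expected cell count, is therefore bounded in $L_2$, and it tends to zero in probability. The cells are identically distributed, so $E\|F(W)-f^*\|^2\to0$. Hence
$$S(\tau)=\langle A,W-f^*\rangle+o_P(1)=-\eta s_0+o_P(1).$$
Take $\tau=\eta s_0/2$. Since $|S(0)-S(\tau)|\le|\tau|$ and $\lambda\to0$, we conclude that $P(\tau\hat\tau<0)\to1$. ∎

Theorem 4.2 needs a more flexible construction. Fix disjoint compact intervals, called *windows*, with positive lengths $c=(c_1,\ldots,c_{l_0})$ listed from left to right. Let $q_l$ be the left endpoint of window $l$ minus $c_1+\cdots+c_{l-1}$. For $v\in[0,\infty)^{l_0}$, define
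$$\chi_v(x)=\arg\min_y\Big\{\tfrac12(x-y)^2+\sum_lv_l(y-q_l)_+\Big\}.$$
This continuous function equals $x$ for $x\le q_1$. It equals $q_l$ on $[q_l+\sum_{j<l}v_j,\ q_l+\sum_{j\le l}v_j]$ and has slope one elsewhere. In particular, $\chi_c$ is constant on each window.

Let $X=(X',X'')$ be uniform on $[0,1]^2$, and fix $\eta\in(0,1/4]$ and $\kappa\in[0,1]$. Set $m=1$ if $X'\le\eta$, and $m=\kappa X''$ otherwise. Let $Y$ have the law of $W$ given $X'>\eta$, and fix $M\ge1+E|Y|+\max_l|q_l|$.

Order the subjects with $X'>\eta$ by $X'$, and form $N_1\ge1$ consecutive *groups* of size $n_1=\lfloor\frac14\log_2J\rfloor$, where $N_1n_1\le(1-2\eta)n$. This is possible with probability tending to one. Write $k=\lambda/\ell$, which may depend on $n$.

**Lemma A.2.** *In the setting of Theorem 4.2, suppose that $Y$ has positive probability of lying in the open gap to the right of each window, including the last, and that*
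$$\frac{N_1n_1}n\,M|c|_1\le\frac\eta{80k}.\tag{A.8}$$
*For large $n$ there is a basis of fewer than $J$ functions, determined by $X'_1,\ldots,X'_n$, with the following properties.*

*(i) Let $u=W+h_nA$, for any nonrandom $h_n\to0$. With probability tending to one, $r(u)_i=\chi_{v_g}(u_i)$ for every group $g$ and every $i\in g$, where $N_1^{-1}\sum_g|v_g-c|_1=o_P(1)$.*

*(ii) The sum of $A_iF(W)_i$ over subjects outside the groups is $O_P(\sqrt n)$.*

**Proof of Theorem 4.2.** (a) Put $\hat f=\Phi\hat\vartheta$. Comparison with the zero fit gives $\mathrm{pen}(\hat f)\le\|R\|^2/\lambda$. Hoeffding's inequality, given the covariates, gives $\max_j|\langle A,\phi_j\rangle|/\|\phi_j\|=O_P(\ell)$. Therefore
$$\hat\tau-\tau=\langle A,W\rangle-\langle A,\hat f\rangle-S(\hat\tau)=O_P(n^{-1/2}+\ell/\lambda+\lambda),$$
and $n^{-1/2}=o(\lambda)$.

(b) Take $\eta=1/4$, $\kappa=0$, and a separating interval $[x,x+c_1]$ as the only window. The two distribution functions differ at $x+c_1$, so $P(Y>x+c_1)>0$. Let $N_1=\lfloor c'n/(kn_1)\rfloor$, with $c'>0$ a constant small enough for the requirements above. Note that $n/(kn_1)\ge1/(\lambda\ell)\to\infty$ and $n^{-1/2}=o(1/k)$.

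Here $y-\chi_v(y)=\min\{(y-x)_+,v\}$, and $E[A\min\{(\varepsilon-x)_+,c_1\}]=s_0$. Lemma A.2 and the law of large numbers give
$$S(\tau)=\langle A,W\rangle-\langle A,F(W)\rangle=-c's_0/k+o_P(1/k).$$
Take $\tau=c's_0/(2k)$. Then $S(0)$ and $\tau$ have opposite signs with probability tending to one, so $P(\tau\hat\tau\le0)\to1$.

For a second configuration, take $m=0$, no main effect terms, and $\tau=\lambda/4$. Then $S(0)=\lambda/4+o_P(\lambda)$, so $P(\hat\tau=0)\to1$. For each $n$, use the configuration with the larger $|\tau|$.

(c) Fix $\eta\le1/4$. By singularity, there is a compact Lebesgue null set $\mathcal N$ with $P(\varepsilon\in\mathcal N)>1-\eta$. For $\kappa>0$, the set $\mathcal N+[0,\kappa]$ is a finite union of disjoint compact intervals, and their total length tends to zero with $\kappa$. The variable $Y=\varepsilon+\kappa X''$ has no atoms and lies in this union with probability greater than $1-\eta$.

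Discard the intervals of probability zero. Shorten each remaining interval on the right so that it loses a small positive probability, keeping the total above $1-\eta$. Use the resulting intervals as windows. The constant $M$ can be chosen independently of $\kappa$. Since $k$ is fixed, (A.8) holds for small $\kappa$ with $N_1=\lfloor(1-2\eta)n/n_1\rfloor$.

Let $\tau=\lambda/(8\sqrt\eta)$, and apply Lemma A.2 to both $W$ and $W+\tau A$. For any fixed $t>0$, both vectors $v_g$ are within $t$ of $c$ in $l_1$ norm in all but a fraction $o_P(1)$ of the groups. In such a group, for large $n$, both residuals equal $q_l$ whenever $W_i$ lies at least $2t$ inside window $l$.

Taking $t$ small, we see that $r(W)$ and $r(W+\tau A)$ differ in at most $4\eta n$ coordinates, with probability tending to one. By the Cauchy–Schwarz inequality,
$$|S(0)-S(\tau)|\le2\sqrt\eta\,\|r(W+\tau A)-r(W)\|\le2\sqrt\eta\,\tau=\lambda/4 .$$
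Since $G_1=G_{-1}$, the vector $A$ is independent of $r(W)$, so $S(\tau)=O_P(n^{-1/2})=o_P(\lambda)$. Hence $P(\hat\tau=0)\to1$. Letting $\eta$ tend to zero slowly enough completes the proof. ∎

### A.3. Proofs of Lemmas A.1 and A.2

**Proof of Lemma A.1.** We may assume that $I$ is nonempty. Put $h=\rho/\eta$ and $\bar F(u)=E_gF(u+hg_I)$. The map $u_I\mapsto\bar F(u)_I$ is smooth, 1-Lipschitz and the gradient of a convex function. Its Jacobian $\mathbf D(u)$ is therefore symmetric, with eigenvalues in $[0,1]$.

By (A.3), every $z\in\mathcal K_u(\rho)$ satisfies
$$2\langle w,z\rangle\le\rho^2+2\langle w,F(u+w)-F(u)\rangle .$$
Take $w=hg_I$. Gaussian integration by parts gives
$$\omega_I(u,\rho)\le\frac{\rho^2}{2h}+\frac hn\operatorname{tr}\mathbf D(u).$$
Let $\mathcal B\subset\mathbb R^I$ be the set of $u_I$ for which $\|u\|\le1$ and $\omega_I(u,\rho)>\eta\rho$. We have shown that $\operatorname{tr}\mathbf D>n\eta^2/2$ on $\mathcal B$.

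We now use a change of variables of the kind found in the Alexandrov–Bakelman–Pucci estimate. The map $\Psi(u_I)=u_I+t\bar F(u)_I$ is strongly monotone, and hence injective. Since $1+tx\ge(1+t)^x$ on $[0,1]$, its Jacobian determinant is at least $(1+t)^{\operatorname{tr}\mathbf D}$. Thus
$$\mathrm{vol}(\mathcal B)\le(1+t)^{-n\eta^2/2}\,\mathrm{vol}(\Psi(\mathcal B)).$$

On $\mathcal B$, Jensen's inequality and (A.1) give $\mathrm{pen}(t\bar F(u))\le t(1+h^2)/\lambda=1/(2\ell)$. So $\Psi(\mathcal B)$ is contained in the convex body
$$T=\{y\in\mathbb R^I:|y|\le\sqrt n\}+\frac1{2\ell}\,\mathrm{conv}\big\{0,\ \pm(\phi_j)_I/\|\phi_j\|\big\}.$$
The vectors generating the convex hull have length at most $\sqrt n$. The Gaussian width $w(T)=E\sup_{y\in T}g\cdot y$ is therefore at most $n+\sqrt{2n\log(2J)}/(2\ell)\le2n$.

McMullen's inequality between intrinsic volumes [8] gives $\mathrm{vol}(T)\le\{\sqrt{2\pi}\,w(T)\}^p/p!$ for every convex body $T\subset\mathbb R^p$. With $p=|I|\le n$ and $x=2\sqrt{2\pi}Dn\ge n$, we obtain
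$$D^p\,\mathrm{vol}(T)\le x^p/p!\le x^n/n!\le(14D)^n .$$
The lemma follows because $P(u_I\in\mathcal B)\le D^p\,\mathrm{vol}(\mathcal B)$. ∎

**Proof of Lemma A.2.** We first describe the desired residuals as projections, and then build a basis that produces them. We argue conditionally on $X'_1,\ldots,X'_n$. Since $J\ge n^3$, for large $n$ we have
$$\Lambda/k\le\sqrt{n_1}\le2\Lambda/k.\tag{A.9}$$

*Step 1: a projection within each group.* Put $P_l=E(\chi_c(Y)-q_l)_+$, so that $0<P_l\le M$. In group $g$, let $\tilde r$ be the Euclidean projection of $u$ onto
$$\Big\{y:\sum_{i\in g}(y_i-q_l)_+\le n_1P_l\ \text{ for all }l\Big\}.$$
Slater's condition holds. Hence $\tilde r_i=\chi_{v_g}(u_i)$, where $v_g$ maximizes the concave dual function
$$\frac1{n_1}\sum_{i\in g}\min_y\Big\{\tfrac12(u_i-y)^2+\sum_lv_l(y-q_l)_+\Big\}-\sum_lv_lP_l .$$
This function converges pointwise in probability to its population version $\mathcal M(v)$, in which $u_i$ is replaced by $Y$.

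Substituting $y=\chi_c(Y)$ shows that $\mathcal M(v)\le\frac12E(Y-\chi_c(Y))^2=\mathcal M(c)$, with equality only if $\chi_v(Y)=\chi_c(Y)$ almost surely. On the gap to the right of window $l$, that equality forces $\sum_{j\le l}v_j=\sum_{j\le l}c_j$. So $c$ is the unique maximizer, and it is interior. Maximizers of concave functions are consistent when the pointwise limit has a unique interior maximizer ([12], Theorem 2.7). Thus $v_g\to c$ in probability.

By complementary slackness,
$$n_1\sum_lv_{g,l}P_l=\sum_{i\in g}\sum_lv_{g,l}(\tilde r_i-q_l)_+\le\sum_{i\in g}(u_i-\tilde r_i)(\tilde r_i-q_1)_+\le\sum_{i\in g}(u_i-q_1)^2 .$$
So $v_g$ is bounded in $L_2$, and $E|v_g-c|_1\to0$. The groups are identically distributed, which gives $N_1^{-1}\sum_g|v_g-c|_1=o_P(1)$.

*Step 2: a linear description.* For every group $g$, subset $\mathcal S\subset g$ and index $l$, form the pair
$$(a,p)=\frac{(1_{\mathcal S},\ q_l|\mathcal S|+n_1P_l)}{M\sqrt{n_1}} .$$
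Include also the null pair $(0,0)$. Every pair satisfies $|a|\le1$ and $\tilde r\cdot a\le p$. By (A.9), $|p|\le2\sqrt{n_1}\le\Lambda$ if $k_0\ge4$.

On group $g$ we have $u-\tilde r=\sum_lv_{g,l}s^{(l)}$, where $s_i^{(l)}$ is a subgradient of $(\cdot-q_l)_+$ at $\tilde r_i$. Each $s^{(l)}$ is a convex combination of indicators of sets $\mathcal S$ with $\{\tilde r_i>q_l\}\subset\mathcal S\subset\{\tilde r_i\ge q_l\}$. When $v_{g,l}>0$, the corresponding pairs satisfy $\tilde r\cdot a=p$.

Hence, on the union of the groups, $u-\tilde r=\sum w_{a,p}\,a$, with nonnegative weights carried by pairs for which $\tilde r\cdot a=p$. By Step 1, (A.8) and (A.9), with probability tending to one,
$$\sum w_{a,p}=M\sqrt{n_1}\sum_g|v_g|_1\le2M\sqrt{n_1}\,N_1|c|_1\le\frac{\eta n}{40\Lambda}.\tag{A.10}$$

By Bernstein's inequality, $\sum_{i\in g}|u_i|\le C_Gn_1$ for all groups with probability tending to one, where $C_G$ depends only on $G_{\pm1}$. Since $\tilde r_i\ge\min(u_i,q_1)$, every pair then satisfies
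$$\tilde r\cdot a\ge-(C_G+1)\sqrt{n_1}\ge-3\Lambda,\tag{A.11}$$
provided that $k_0\ge C_G+1$.

*Step 3: the basis.* Divide the subjects with $X'\le\eta$ into as many blocks of size $n_0=2\lceil13\Lambda^2\rceil$ as possible. Since $\Lambda\to\infty$ and $\Lambda^2/n\to0$, the number $N_0$ of blocks is at least $\eta n/(40\Lambda^2)$ with probability tending to one.

For block $s$, let $e_s$ be its indicator and $e'_s$ the contrast between its two halves, both scaled to unit Euclidean length. For every block and every pair, include the two basis vectors
$$\phi=e_s+a\pm b_{a,p}\,e'_s,\qquad b_{a,p}=\{(3+p/\Lambda)^2-1-|a|^2\}^{1/2}\ge1 .$$
These are step functions of $X'$, and they satisfy $\Lambda|\phi|=3\Lambda+p$. Their number is at most $2n(1+l_0nJ^{1/4})$, which is less than $J$ for large $n$.

On the blocks, $m=1$ and $5\Lambda\le\sqrt{n_0}\le6\Lambda$. Also $\Lambda^2\ge k_0^2(\log n)/4$. If $k_0$ is large in terms of $G_{\pm1}$, Bernstein's inequality shows that, with probability tending to one,
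$$y_s:=u\cdot e_s-3\Lambda\ge\Lambda\quad\text{and}\quad|u\cdot e'_s|\le\Lambda\qquad\text{for all }s.$$
By (A.10), we can increase the weight of the null pair until $\sum w_{a,p}=\sum_sy_s=:y$.

Give the two vectors indexed by $(s,a,p)$ a total coefficient of $y_sw_{a,p}/y$. Since $b_{a,p}\ge1$ and $y_s\ge|u\cdot e'_s|$, these coefficients can be divided between the two signs so that the total component along $e'_s$ is $u\cdot e'_s$. The resulting nonnegative combination is
$$f=\sum_s\{y_se_s+(u\cdot e'_s)e'_s\}+\sum w_{a,p}\,a .$$
For each basis vector, $(u-f)\cdot\phi=3\Lambda+\tilde r\cdot a$. By (A.11), this lies between $0$ and $\Lambda|\phi|$, and it equals $\Lambda|\phi|$ whenever the coefficient is positive. So (A.6) holds and $f=F(u)$. This proves (i).

For (ii), take $u=W$. With probability tending to one, the sum in question equals
$$\sum_s\{(W\cdot e_s-3\Lambda)(A\cdot e_s)+(W\cdot e'_s)(A\cdot e'_s)\}.$$
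The terms are independent. They have mean zero, because $EA_i=0$ and $EA_i\varepsilon_j=0$ for all $i,j$. Each has variance $O(\Lambda^2)$, and there are at most $n/(25\Lambda^2)$ of them. The sum is therefore $O_P(\sqrt n)$. ∎
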